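\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[utf8]{inputenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm\par}

\begin{document}

\title{Sharper Trade-offs for Locality-preserving Allocations\\ and Coloured Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packing of coloured items into unit bins is $(\alpha,\beta)$-approximate if, up to additive constants, it uses at most $\alpha$ times the optimal number of bins and each colour meets at most $\beta$ times the number of bins it would need alone. We improve the offline and online bounds of Twigg and Xavier.

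Offline, we give an asymptotic approximation scheme for any number of colours, which comes arbitrarily close to every achievable pair $(\alpha,\beta)$ in polynomial time. As $\eps\to0$, the best $\alpha$ for $\beta=1+\eps$ is $h-\Theta(\eps)$, where $h=1.69103\ldots$ is the harmonic constant, and the best $\beta$ for $\alpha=1+\eps$ lies between $0.4045/\eps$ and $0.5/\eps+3$.

Online, with item sizes bounded below by a constant, we improve the guarantee $(2+\eps,1.7)$ to $(1.685,1.685)$, so both ratios are below $h$. Under the same restriction we prove that every online algorithm has $\max\{\alpha,\beta\}\ge 63/38>1.657$.
\end{abstract}

\section{Introduction}

When files or jobs are assigned to machines, one wants to use few machines and also to keep related objects together. Twigg and Xavier~\cite{TX} model this as bin packing with two objectives. Related items share a colour. The \emph{bin stretch} $\alpha$ compares the number of bins with the optimum for all the items. The \emph{colour stretch} $\beta$ compares the number of bins that a colour meets with the optimum for that colour alone.

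For the offline problem they show that, as the colour stretch tends to $1$, the best bin stretch lies between $1.69103$ and $1.7$. For bin stretch $1+\eps$, their proofs place the best colour stretch between about $1/(4\eps)$ and about $2/\eps$. They also give an asymptotic polynomial-time approximation scheme (APTAS) for a constant number of colours, and leave the general case open. Online, they show that constant ratios are impossible for arbitrary item sizes. For sizes bounded below by a constant they obtain $(2+\eps,1.7)$, and ask whether $(1.7+\eps,1.7+\eps)$ is possible.

We answer both questions. Theorem~\ref{thm:aptas} is an APTAS for any number of colours, so polynomial time loses only an arbitrarily small amount at any point of the offline trade-off. We also sharpen both ends of this trade-off. For colour stretch $1+\eps$, with $0<\eps\le1$, the best bin stretch is between $h-(h-1)\eps$ and $h-\eps/8$ (Theorems~\ref{thm:lb1} and~\ref{thm:ub2}). This closes the gap between $1.69103$ and $1.7$. For bin stretch $1+\eps$, with $0<\eps\le1/5$, the best colour stretch is between $0.4045/\eps$ and $0.5/\eps+3$ (Theorems~\ref{thm:lb2} and~\ref{thm:ub1}).

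Online, we give a $(1.685,1.685)$-approximation for item sizes bounded below by a constant (Theorem~\ref{thm:online}). The algorithm need not know this constant, and only the additive term for the colours depends on it, logarithmically. Packing the colours separately cannot give bin stretch below $h$, even offline, so the algorithm has to mix colours while protecting each of them. Both ratios are within $1.7\%$ of the best possible common value, since every online algorithm has $\max\{\alpha,\beta\}\ge63/38$ (Theorem~\ref{thm:onlb}). This lower bound exceeds the ratios achieved for classical online bin packing. Hence locality has a price online even when there are no tiny items.

\section{Preliminaries}

An instance $I$ is a set of items $e$ with sizes $s(e)\in(0,1]$ and colours from $\{1,\ldots,m\}$. We write $I_c$ for the items of colour $c$, $s(I)$ for the total size, and $\opt(I)$ for the least number of unit bins that hold $I$. A packing $P$ uses $P(I)$ bins, and colour $c$ \emph{spans} the $P_c(I)$ bins that contain an item of $I_c$. The packing is \emph{$(\alpha,\beta)$-approximate} if
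\[
P(I)\le\alpha\,\opt(I)+O(1)\qquad\text{and}\qquad P_c(I)\le\beta\,\opt(I_c)+O(1)\quad\text{for all }c .
\]
The additive constants may depend on fixed parameters, but not on $I$ or $m$. A pair $(\alpha,\beta)$ is \emph{achievable} if every instance has such a packing. We abbreviate first fit and next fit to FF and NF.

A \emph{pattern} is a multiset of items of total size at most $1$; an item may be repeated. A \emph{fractional packing} $y$ gives weights $y_B\ge0$ to the patterns so that every item is covered at least once, counting multiplicities. Its size $y(I)$ is the total weight, and its span $y_c(I)$ is the weight of the patterns containing colour $c$. Note that $s(I)\le y(I)$ and $s(I_c)\le y_c(I)$. The term $(\alpha,\beta)$-approximate applies to fractional packings in the same way.

Let $l_0=1$ and $l_{i+1}=l_i(l_i+1)$. Then $\sum_{i\ge0}1/(l_i+1)=1$. Put
\[
h=\sum_{i\ge0}\frac1{l_i}=1.69103\ldots,\qquad q=\sum_{i\ge0}\frac{l_i}{(l_i+1)^2}=0.61793\ldots
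\]
The \emph{class} of an item $e$ is $k=\lfloor1/s(e)\rfloor$, and its \emph{harmonic weight} is $w(e)=1/k$. We use the known fact that items of total size at most $1$ have total harmonic weight at most $h$~\cite{BC,LL}.

\subsection{Related work}

The model of~\cite{TX} is a variant, with indivisible items, of a problem of Chung et al.~\cite{Chung}. We know of no later improvement of the bounds in~\cite{TX}.

Azar et al.~\cite{Azar} and Epstein~\cite{Ep} study the price of clustering, where bins must be monochromatic. They note that this price tends to $h$ when every colour is large, which also follows from work on batched bin packing~\cite{EpB}. That observation is one ingredient of Theorem~\ref{thm:ub2}. Our setting also has small colours, and allows colours to be mixed. Bin packing with minimum colour fragmentation~\cite{BCM} minimises the sum of the spans for a given number of bins, without a guarantee for each colour.

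For classical online bin packing, Balogh et al.\ proved a lower bound of $1.54278$~\cite{BLB} and an upper bound of $1.57829$~\cite{BUB}. A recent preprint~\cite{Martin} reports $1.57822$. Our online algorithm uses the classes of the Harmonic algorithm~\cite{LL} and the familiar idea of reserving space beside a fixed fraction of the items~\cite{Yao,LL,RBLL}. The new element is a pair of counters for each colour that decides when to reserve. Pooling the first items of each colour, and using regions of geometrically growing size, are ideas from~\cite{TX}. Our online lower bound takes its item sizes from the classical constructions~\cite{Vliet} and uses weights in the manner of~\cite{BBG}. The APTAS uses linear grouping~\cite{VL} and the rounding of basic solutions~\cite{KK}.

\section{Impossibility results for offline algorithms}

The bounds in this section hold regardless of running time. The first comes from a closer analysis of the instance in~\cite[Theorem 2]{TX}.

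\begin{theorem}\label{thm:lb1}
If $(\alpha,1+\eps)$ is achievable and $0\le\eps\le1$, then $\alpha\ge h-(h-1)\eps$.
\end{theorem}
\begin{proof}
Fix $j$. For $i=0,\ldots,j$ take $n$ items of colour $i$ and size slightly above $1/(l_i+1)$, where $l_j$ divides $n$. Then $\opt(I)=n$ and $\opt(I_i)=n/l_i$.

Let $H_i$ be the number of bins that are more than half filled by colour $i$. These sets of bins are disjoint, and $H_0=n$. For $i\ge1$ the number $l_i$ is even. A bin holds at most $l_i$ items of colour $i$, and at most $l_i/2$ unless it is counted in $H_i$. Hence $n\le(P_i(I)+H_i)l_i/2$, and so $H_i\ge(1-\eps)n/l_i-O(1)$. Summing gives $\alpha\ge1+(1-\eps)\sum_{i=1}^j1/l_i$. Let $j\to\infty$.
\end{proof}

The same sequence gives a bound at the other end of the trade-off, once it is scaled to fit the space left beside a big item.

\begin{theorem}\label{thm:lb2}
If $(\alpha,\beta)$ is achievable and $\beta\ge2$, then $\alpha\ge1+1/(4q\beta)>1+0.4045/\beta$. In particular, bin stretch $1+\eps$ with $0<\eps\le1/5$ requires colour stretch at least $0.4045/\eps$.
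\end{theorem}
\begin{proof}
Let $\delta=1/(2q\beta)$, so $\delta<1/\beta\le1/2$. Fix $j$, and for $i=0,\ldots,j$ let $x_i=\delta'/(l_i+1)$. Here $\delta'>\delta$ is so close to $\delta$ that $\delta'\le1/\beta$ and $\sum_ix_i\le\delta$. Take $n$ items of size $x_i$ and colour $i$ for each $i$, and $n$ big items of size $1-\delta$ in a further colour. Then $\opt(I)=n$ and $\opt(I_i)=\lceil n/K_i\rceil$, where $K_i=\lfloor1/x_i\rfloor$.

Suppose that $H_i$ of the bins with a big item contain colour $i$. Each holds at most $l_i$ items of this colour, so
\[
H_i+\frac{n-l_iH_i}{K_i}\le P_i(I)\le\frac{\beta n}{K_i}+O(1).
\]
Thus $(K_i-l_i)H_i\le(\beta-1)n+O(1)$. Also
\[
K_i-l_i\ge\frac1{x_i}-(l_i+1)=\frac{1-\delta'}{x_i}\ge\frac{\beta-1}{\beta x_i},
\]
and therefore $H_i\le\beta x_in+O(1)$. The other bins hold total size at least $\sum_ix_i(n-l_iH_i)$. It follows that $\alpha-1\ge\sum_ix_i-\beta\sum_il_ix_i^2$. As $\delta'\to\delta$ and then $j\to\infty$, the right side tends to $\delta-\beta q\delta^2=1/(4q\beta)$.

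For the last statement, apply the bound with $\max\{\beta,2\}$ and note that $0.4045/2>1/5$.
\end{proof}

\section{Offline algorithms}

It is enough to construct fractional packings. By Corollary~\ref{cor:round}, whose proof does not use this section, if every instance has an $(\alpha,\beta)$-approximate fractional packing, then any pair that is strictly larger in both coordinates is attained in polynomial time.

\subsection{A $(1+\eps,\,1/(2\eps)+3)$-approximation algorithm}

We refill each bin of an optimal packing at random, so that each item appears rarely but may appear in many copies. Given sizes $x_1,\ldots,x_r>0$, a \emph{refill} is a vector $k$ of nonnegative integers with $\sum_ik_ix_i\le\sum_ix_i$.

\begin{lemma}\label{lem:refill}
For every $a>0$ there is a random refill $k$ such that $\Pr[k_i>0]\le x_i/a$ for all $i$, and $\sum_ix_i\max\{0,1-\E k_i\}\le a/2$.
\end{lemma}
\begin{proof}
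Minimise $\sum_ix_iz_i$ over distributions on refills and $z\ge0$, subject to $z_i+\E k_i\ge1$ and $\Pr[k_i>0]\le x_i/a$. This linear program is feasible, since $k=0$ is a refill. By duality, its value is the maximum of $V-Q/a$ over $0\le v_i\le x_i$ and $\lambda_i\ge0$, where
\[
V=\min_{k}\Big(\sum_i(1-k_i)v_i+\sum_{i:\,k_i>0}\lambda_i\Big),\qquad Q=\sum_i\lambda_ix_i ,
\]
and the minimum is over refills. We show by induction on $r$ that $V\ge0$ implies $Q\ge V^2/2$. This suffices, because $V-V^2/(2a)\le a/2$. The cases $r=0$ and $V=0$ are trivial, so let $V>0$.

Suppose first that some $x_j\ge V$. If $\lambda_j\ge V$, then $Q\ge V^2$. Otherwise, note that any refill of the other items extends to a refill with $k_j=1$. So the minimum for the other items is at least $V-\lambda_j$, and by induction $Q\ge\lambda_jV+(V-\lambda_j)^2/2\ge V^2/2$.

Now suppose that every $x_i<V$. Put $\mu_i=\min\{\lambda_i,x_i\}$ and $\delta=\sum_ix_i$. The refill with $k_i=1$ when $\lambda_i\le x_i$, and $k_i=0$ otherwise, shows that $V\le\sum_i\mu_i$. Next choose one index $i$ with probability $x_i/\delta$, and use $\lfloor\delta/x_i\rfloor$ copies of that item alone. This random refill has $0\le1-\E k_i\le x_i/\delta$, so $V\le(\sum_ix_i^2+Q)/\delta$. Equivalently, $Q\ge\sum_ix_i(V-x_i)$. Adding $Q\ge\sum_i\mu_ix_i$ gives
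\[
2Q\ge\sum_ix_i(V-x_i+\mu_i)=\sum_i\big(V\mu_i+(x_i-\mu_i)(V-x_i)\big)\ge V^2 .
\]
\end{proof}

\begin{theorem}\label{thm:ub1}
Fix $0<\eps<1/2$. Every instance has a $(1+\eps,\,1/(2\eps)+2+2\eps)$-approximate fractional packing, and there is a polynomial-time $(1+\eps,\,1/(2\eps)+3)$-approximation algorithm.
\end{theorem}
\begin{proof}
Let $a=2\eps/(1+2\eps)$. In each bin of an optimal packing, keep the items larger than $a$ and replace the others by the random refill of Lemma~\ref{lem:refill}. Give each resulting pattern its probability as weight. The total weight is $\opt(I)$, and each item $e$ occurs in patterns of total weight at most $s(e)/a$.

If a fraction $z_e>0$ of $e$ is still uncovered, then $s(e)\le a$. Cover it by the pattern made of $\lfloor1/s(e)\rfloor$ copies of $e$, with weight $z_ew(e)\le z_es(e)/(1-a)$. By the lemma, this adds at most $a/(2(1-a))=\eps$ for each original bin. The span of colour $c$ is at most
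\[
\Big(\frac1a+\frac1{1-a}\Big)s(I_c)\le\Big(\frac1{2\eps}+2+2\eps\Big)\opt(I_c).
\]
For the algorithm, use a slightly smaller $\eps$ and apply Corollary~\ref{cor:round}.
\end{proof}

\subsection{An $(h-\eps/8,\,1+\eps)$-approximation algorithm}

\begin{theorem}\label{thm:ub2}
For each fixed $0<\eps\le1$ there is a polynomial-time $(h-\eps/8,\,1+\eps)$-approximation algorithm.
\end{theorem}
\begin{proof}
Giving weight $w(e)$ to the pattern of $\lfloor1/s(e)\rfloor$ copies of $e$, for each $e\in I_c$, is a fractional packing of $I_c$ of size $w(I_c)$. For each colour take this or an optimal packing of $I_c$, whichever is smaller. The union has spans at most $\opt(I_c)$ and size at most $w(I)\le h\,\opt(I)$.

Theorem~\ref{thm:ub1} also supplies a $(5/4,9/2)$-approximate fractional packing. Mixing the two in proportions $1-\theta$ and $\theta$ gives the pair $(h-(h-5/4)\theta,\,1+7\theta/2)$. Since $\frac27(h-\frac54)>0.126>\frac18$, a value of $\theta$ slightly below $2\eps/7$ makes both coordinates strictly smaller than required. Apply Corollary~\ref{cor:round}.
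\end{proof}

\section{Online algorithms}

Items now arrive one at a time, and each must be placed permanently on arrival.

\subsection{Impossibility of online $(1.657,1.657)$-approximation}

\begin{theorem}\label{thm:onlb}
Every online $(\alpha,\beta)$-approximation algorithm satisfies $106\alpha+84\beta\ge315$, and so $\max\{\alpha,\beta\}\ge63/38$. This holds even with two colours and all sizes above $1/43$, and also for randomised algorithms whose guarantees hold in expectation.
\end{theorem}
\begin{proof}
Let $n$ be a multiple of $42$ and let $\gamma=10^{-4}$. We present six batches. The weights in the last row are used only in the analysis.
\[
\begin{array}{l|cccccc}
\text{batch}&1&2&3&4&5&6\\\hline
\text{size}&\frac1{43}+\gamma&\frac17+\gamma&\frac12+\gamma&\frac13+\gamma&\frac12+\gamma&\frac12+\gamma\\[2pt]
\text{number}&n&n&n/3&n&2n/3&n\\
\text{colour}&1&1&2&1&2&1\\
\text{weight}&1&6&18&12&12&12
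\end{array}
\]
Let $X_i$ be the number of bins used after batch $i$, and let $Y$ be the final span of colour $1$. After batches $1$, $2$, $3$ and $5$, the optimum is at most $n/42$, $n/6$, $n/3$ and $n$ respectively. For batch $3$, put three items from each of batches $1$ and $2$ beside each item of batch $3$. For batch $5$, put one item of each size in every bin. The latter packing also shows that the final optimum for colour $1$ is $n$. Hence
\[
\Phi:=6X_1+6X_2+6X_3+12X_5+12Y\le\Big(\frac{106}7\alpha+12\beta\Big)n+O(1).
\]
The total weight is $45n$. It remains to show that each bin contributes at least its weight to $\Phi$. We distinguish bins by the batch that opened them.
\begin{itemize}
\item \textbf{Batch 1.} The contribution is $42$. Every item weighs less than $43$ times its size, so the weight of the bin is an integer below $43$.
\item \textbf{Batch 2.} The contribution is $36$. Every item in the bin weighs less than $42$ times its size, so the weight is a multiple of $6$ below $42$.
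\item \textbf{Batch 3.} Contribution and weight both equal $30$ if the bin receives an item of batch $4$, and both equal $18$ otherwise.
\item \textbf{Batch 4.} The contribution is $24$, and the bin holds at most two items, each of weight $12$.
\item \textbf{Batch 5 or 6.} The bin holds one item, and contribution and weight both equal $12$.
\end{itemize}
So $\Phi\ge45n$, and we let $n\to\infty$. The sequence is fixed in advance, so we may take expectations.
\end{proof}

The additive term for the colours must grow logarithmically as the minimum size decreases. This is the argument of~\cite[Theorem 5]{TX}, which we recall briefly. Present $N$ rounds, each with one item of size $1/N$ in each of $N$ colours, so that $\opt(I_c)=1$. With constant bin stretch, at most $At$ bins are in use after round $t$, for some integer constant $A$. After round $2At$, at most $N/2$ colours can lie entirely in those bins. Taking $t=1,2A,(2A)^2,\ldots$ shows that some colour spans at least $\frac12\lfloor\log_{2A}N\rfloor$ bins.

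\subsection{An online algorithm with an additive cost per colour}\label{sec:core}

We first assume that all sizes are at least a constant $\mu>0$, so that there are boundedly many classes. We also allow a constant number of extra bins for each colour. Section~\ref{sec:wrap} removes this allowance.

Harmonic weight is largest for bins with items just above $1/2$, $1/3$ and $1/7$. Reserving room beside items of the second kind for items of the first kind, of any colour, can save bins but increases the span. We do this only while the colour has a surplus of items of the second kind. If it also has smaller items, we combine the two within the colour, which helps both objectives.

Call an item \emph{large} if its size is in $(1/2,9/14]$, \emph{medium} if it is in $(1/3,5/14]$, \emph{small} if it is at most $1/6$, and \emph{ordinary} otherwise. For $k\ge6$ put $a_k=\lfloor2k/7\rfloor$ and $p_k=a_k/k$. Then
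\begin{equation}\label{eq:p}
p_6=\tfrac16,\qquad \tfrac15\le p_k\le\tfrac27\quad(k\ge7).
\end{equation}
The lower bound is checked directly for $7\le k\le10$, and follows from $a_k\ge(2k-6)/7$ for larger $k$.

Items go into the following monochromatic containers. A new container is opened only when the previous one of the same kind, colour and class holds its full number of items.
\begin{itemize}
\item A \emph{harmonic bin} is a whole bin, for $k$ items of class $k$.
\item A \emph{pair} has size $5/7$ and is for two medium items.
\item A \emph{slot} has size $2/7$ and is for $a_k$ small items of class $k$.
\item A \emph{single} has size $5/14$ and is for one medium item.
\end{itemize}
A new pair joins a bin containing only a slot \emph{of the same colour}, and a new slot joins a bin containing only a pair of the same colour. Singles and large items are matched in the same way, but \emph{regardless of colour}. When no partner is waiting, a new bin is opened.

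To \emph{mark at rate} $\phi$ in a sequence means to mark its $j$th member when $\lfloor\phi j\rfloor>\lfloor\phi(j-1)\rfloor$. Each colour has two counters $u$ and $v$, initially $0$. Algorithm~\ref{alg:core} labels each medium or small item as \emph{early} or \emph{late}. Marking is done separately for each colour, class and label.

\begin{algorithm}[h]
\caption{\sc Packing an item $e$ of class $k$}\label{alg:core}
\begin{algorithmic}[1]
\STATE Let $u,v$ be the counters of the colour of $e$.
\IF{$e$ is medium}
\STATE If $v\ge1$, then $e$ is late and unmarked; set $v\leftarrow v-1$.
\STATE Otherwise $e$ is early; mark at rate $1/13$ and set $u\leftarrow u+1$.
\STATE Put $e$ in a single if it is marked, and in a pair if not.
\ELSIF{$e$ is small}
\STATE If $u\ge1$, then $e$ is late; mark at rate $1/3$ and set $u\leftarrow u-26/(5k)$.
\STATE Otherwise $e$ is early; mark at rate $p_k/5$ and set $v\leftarrow v+26/(5k)$.
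\STATE Put $e$ in a slot if it is marked, and in a harmonic bin if not.
\ELSE
\STATE Put $e$ in a harmonic bin if it is ordinary; if it is large, match it as described above.
\ENDIF
\end{algorithmic}
\end{algorithm}

The counters stay nonnegative, since $26/(5k)<1$ for $k\ge6$. Each counter grows only while the other is below $1$, so $\min\{u,v\}<1$ at all times. The analysis uses three weight functions:
\[
\begin{array}{c|cccc}
&\text{large}&\text{medium}&\text{small, class }k&\text{ordinary, class }k\\\hline
W_1&1&7/13&(4-p_k)/(5k)&1/k\\
W_2&1&6/13&(6-p_k)/(5k)&1/k\\
W_3&0&7/13&(6-p_k)/(5k)&1/k
\end{array}
\]

\begin{lemma}\label{lem:count}
There is a constant $D=D(\mu)\ge1$ such that the packing of Algorithm~\ref{alg:core} satisfies
\[
P(I)\le\max\{W_2(I),W_3(I)\}+Dm,\qquad P_c(I)\le\max\{W_1(I_c),W_2(I_c)\}+D .
\]
\end{lemma}
\begin{proof}
Fix a colour. In counting its containers we omit additive terms that depend only on the number of classes. Let $M$ and $M'$ be the numbers of early and late medium items. Let $T$ and $T'$ be the total harmonic weights of the early and late small items. Then
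\[
u=M-\tfrac{26}5T'\ge0,\qquad v=\tfrac{26}5T-M'\ge0 .
\]
The number of pairs is at most
\[
\tfrac6{13}M+\tfrac12M'=\tfrac6{13}(M+M')+\tfrac1{26}M'\le\tfrac6{13}(M+M')+\tfrac15T .
\]
On average, an early small item of class $k$ creates $p_k/(5a_k)=1/(5k)$ slots, and a late one creates $1/(3a_k)\le2/k$. So the number of slots is at most $\frac15T+2T'\le\frac15T+\frac5{13}M$. The number of bins holding a pair or a slot is the larger of the two counts, and hence is at most $\frac6{13}(M+M')+\frac15T$.

Let $Z$ be the total $W_1$-weight of the small items of the colour. Their $W_2$-weight is $Z+\frac25(T+T')$. On average, an early small item $e$ creates $(1-p_k/5)/k=W_1(e)+1/(5k)$ harmonic bins. A late one creates $2/(3k)\le W_1(e)$, by~\eqref{eq:p}. So the small items use at most $Z+\frac15T$ harmonic bins. Altogether, the small items and unmarked medium items occupy at most
\[
N=\tfrac6{13}(M+M')+Z+\tfrac25T
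\]
bins. Note that $N$ is at most the $W_2$-weight of the medium and small items of the colour.

There are at most $M/13$ singles, and
\[
\tfrac25T+\tfrac1{13}M=\tfrac1{13}(M+M')+\tfrac1{13}v=\tfrac25(T+T')+\tfrac1{13}u .
\]
If $v<1$, the middle expression shows that $N+M/13$ is at most the $W_1$-weight of the medium and small items plus $1/13$. If $u<1$, the last expression shows the same for $W_2$. Large and ordinary items span at most their harmonic weight. This proves the bound on $P_c(I)$.

For $P(I)$, sum $N$ and the bins of ordinary items over all colours. The remaining bins hold singles and large items, and their number is the larger of the two totals. If the large items are at least as numerous, the sum is at most $W_2(I)$. Otherwise we charge $1/13$ more to each medium item and nothing to the large items, which gives $W_3(I)$.
\end{proof}

\begin{lemma}\label{lem:knap}
A set of items of total size at most $1$ has weight at most $\rho=1.6849$ under each of $W_1$, $W_2$ and $W_3$.
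\end{lemma}
\begin{proof}
The \emph{density} of an item is its weight divided by its size. By~\eqref{eq:p}, an item of class $k\ge7$ has density at most $\frac{19}{25}\cdot\frac{k+1}k$ under $W_1$, and at most $\frac{29}{25}\cdot\frac{k+1}k$ under $W_2$ and $W_3$. An item of class $6$ has weight $23/180$ under $W_1$, and $7/36$ under $W_2$ and $W_3$. It follows that, under all three functions, items of size at most $1/3$ have density at most $49/36$, and items of size at most $1/2$ have density at most $21/13$.

A set with no item of weight $1$ therefore weighs at most $21/13<1.62$. Under $W_3$ an item of weight $1$ is larger than $9/14$, so a set containing one weighs at most $1+\frac5{14}\cdot\frac{21}{13}<1.58$. It remains to consider $W_1$ and $W_2$ on a set with an item larger than $1/2$. There are three cases.
\begin{itemize}
\item \textbf{No item has size in $(1/3,1/2]$.} The weight is at most $1+\frac12\cdot\frac{49}{36}<1.6806$.

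\item \textbf{Some item has size in $(5/14,1/2]$.} The remaining items have total size below $1/7$, and it suffices to consider $W_2$. If one of them has class $7$, it weighs $8/49$ and the rest have total size below $1/56$. The weight is then at most
\[
\tfrac32+\tfrac8{49}+\tfrac{29}{25}\cdot\tfrac{57}{56}\cdot\tfrac1{56}<1.6844 .
\]
Otherwise their densities are at most $207/160$. This is the bound for class $8$, where $p_8=1/4$, and higher classes have density at most $\frac{29}{25}\cdot\frac{10}9<\frac{207}{160}$. The weight is at most $\frac32+\frac{207}{1120}<1.6849$.

\item \textbf{Some item is medium.} The remaining items have total size below $1/6$. If one of them has class $6$, the rest have total size below $1/42$, and
\begin{align*}
W_1&\le1+\tfrac7{13}+\tfrac{23}{180}+\tfrac{19}{25}\cdot\tfrac{43}{42}\cdot\tfrac1{42}<1.6848,\\
W_2&\le1+\tfrac6{13}+\tfrac7{36}+\tfrac{29}{25}\cdot\tfrac{43}{42}\cdot\tfrac1{42}<1.6843 .
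\end{align*}
Otherwise $W_1\le1+\frac7{13}+\frac{19}{25}\cdot\frac87\cdot\frac16<1.6833$ and $W_2\le1+\frac6{13}+\frac{29}{25}\cdot\frac87\cdot\frac16<1.6825$.
\end{itemize}
\end{proof}

Applying Lemma~\ref{lem:knap} to the bins of optimal packings of $I$ and of $I_c$, we obtain
\begin{equation}\label{eq:core}
P(I)\le\rho\,\opt(I)+Dm,\qquad P_c(I)\le\rho\,\opt(I_c)+D .
\end{equation}

\subsection{An online $(1.685,1.685)$-approximation}\label{sec:wrap}

Fix a small constant $\eta>0$. Let $D=D(\eta^2)$ be as in Lemma~\ref{lem:count}, and put $K=D/\eta$. Items pass through two filters before reaching Algorithm~\ref{alg:core}. A filter may open a \emph{bag}. The bag is passed on at once as an item whose size is its capacity, and later items may be placed inside it.

\paragraph{First filter.} Let $e$ have colour $c$, and let $\sigma$ be the total size of the earlier items of colour $c$. If $\sigma>K$, pass $e$ on unchanged. If $\sigma\le K$ and $s(e)>\eta^2\sigma/K$, pass it on with a new common colour $0$. Otherwise put $e$ in the current bag of colour $c$. If there is no such bag, or $e$ does not fit, first open a new one of capacity $\eta\sigma/K$ and pass it on with colour $0$.

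\paragraph{Second filter.} Within each colour, including $0$, pack the items smaller than $\eta^2$ by NF into bags of capacity $\eta$ and of the same colour. Pass on the other items unchanged.

\begin{theorem}\label{thm:online}
There is a deterministic online algorithm that, on every instance, produces a packing with
\[
P(I)\le1.685\,\opt(I)+O(1),\qquad P_c(I)\le1.685\,\opt(I_c)+O\big(\log(2/\eps_c)\big),
\]
where $\eps_c$ is the smallest size in $I_c$ and the implied constants are absolute. In particular, it is a $(1.685,1.685)$-approximation when item sizes are bounded below by a constant.
\end{theorem}
\begin{proof}
Let $J$ be the instance that reaches Algorithm~\ref{alg:core}. Its sizes are at least $\eta^2$. A colour other than $0$ occurs in $J$ only if its total size exceeds $K$, so $J$ has $m'\le s(I)/K+1$ colours.

In either filter, the space left in an abandoned bag is less than the size of the item that opens the next bag. That size is at most $\eta$ times the capacity of the next bag. So the total capacity $C$ of the bags opened for one colour satisfies
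\[
(1-\eta)C\le(\text{size of the contents})+(\text{capacity of the last bag}).
\]
The last bag has capacity at most $\eta\,s(I_c)$ in the first filter, and $\eta$ in the second. Hence
\[
s(J)\le(1+O(\eta))s(I)+O(1),\qquad s(J_c)\le(1+O(\eta))s(I_c)+O(1)\quad(c\ne0),
\]
with absolute constants in $O(\eta)$.

Every item of $J$ larger than $\eta$ is an item of $I$. Packing these optimally and adding the others by FF shows that
\[
\opt(J)\le\max\Big\{\opt(I),\frac{s(J)}{1-\eta}+1\Big\}\le(1+O(\eta))\opt(I)+O(1).
\]
The same bound holds for $J_c$ and $I_c$ when $c\ne0$. Since $Dm'\le\eta\,\opt(I)+D$, inequality~\eqref{eq:core} gives $P(I)\le(\rho+O(\eta))\opt(I)+O(1)$. It also shows that $J_c$ spans at most $(\rho+O(\eta))\opt(I_c)+O(1)$ bins.

It remains to count the items and bags that the first filter passes on with colour $0$ on behalf of colour $c$. Each lies in one bin. After the first item we have $\sigma\ge\eps_c$. Each later item passed on by itself multiplies $\sigma$ by more than $1+\eta^2/K$. Between the opening of one bag and the opening of the next but one, $\sigma$ is multiplied by more than $1+\eta/K$. Both kinds of event stop once $\sigma>K$, so for fixed $\eta$ there are $O(\log(2/\eps_c))$ of them. Finally, choose $\eta$ so that $\rho+O(\eta)\le1.685$.
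\end{proof}

\section{An APTAS for any number of colours}

The scheme allows a separate budget for the span of each colour. The difficulty is that rounding a linear program loses a constant number of bins per colour. We merge the colours that have few items, after which this loss is small compared with the optimum.

\begin{theorem}\label{thm:aptas}
For each fixed $\eps>0$ there is a polynomial-time algorithm with the following property. It receives an instance $I$, with any number of colours, and budgets $b_c$. If $I$ has a fractional packing of size $F$ with spans at most $b_c$, then the algorithm returns a packing with
\[
P(I)\le(1+\eps)F+O(1),\qquad P_c(I)\le(1+\eps)b_c+O(1)\quad\text{for all }c .
\]
The additive constants depend only on $\eps$.
\end{theorem}
\begin{proof}
We may assume that $1/\eps\ge2$ is an integer, and it suffices to obtain factors $1+O(\eps)$. Let $y$ be the fractional packing in the statement. It is used only in the analysis.

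\paragraph{Bagging tiny items.} Call an item \emph{tiny} if it is smaller than $\eps^2$. Pack the tiny items of each colour by NF into bags of capacity $\eps$, and set the last bag aside. Replace each other bag by an item of size $\eps$ and the same colour. Call the resulting instance $J$. If the tiny items of colour $c$ have total size $T_c$, then its bags in $J$ have total size at most $T_c/(1-\eps)\le(1+2\eps)T_c$.

We claim that $J$ has a fractional packing of size at most $F'=(1+3\eps)F$, with spans at most $b_c'=(1+3\eps)b_c$. Consider a pattern $B$ whose tiny items have total size $t_B>0$, of which $t_{B,c}$ has colour $c$. Split $B$ into copies of weights $y_Bt_{B,c}/t_B$. In the copy for $c$, replace all tiny items by $\lfloor t_B/\eps\rfloor$ places for bags of colour $c$. No span increases.

Put $z_c=\sum_By_Bt_{B,c}/t_B$, summing over these patterns. The places for colour $c$ have total weighted size at least $T_c-\eps z_c$. The shortfall is at most $2\eps T_c+\eps z_c$, and we supply it by patterns with $1/\eps$ places for bags of colour $c$. Bags of one colour are interchangeable, so the places can be shared equally among them; if there are no such bags, the places stay empty. The claim follows because $T_c,z_c\le b_c$ and $\sum_cT_c,\sum_cz_c\le F$.

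All sizes in $J$ are at least $\eps^2$. Hence $|J|\le F'/\eps^2$ and $|J_c|\le b_c'/\eps^2$.

\paragraph{Merging light colours.} A colour with at most $\eps^{-8}$ items in $J$ has bounded span in any packing of $J$. Merge all these colours into one colour $0$, which has no budget. The number of colours is now
\[
m'\le\eps^8|J|+1\le\eps^6F'+1 .
\]

\paragraph{Grouping.} Let $G=\eps^{-3}$. Sort each colour by decreasing size and cut it into at most $G$ groups of $\lceil|J_c|/G\rceil$ items, the last possibly smaller. Give every item of the first group its own bin. This costs at most $\eps F'+m'$ bins in all, and at most $\eps b_c'+1$ for a colour $c\ne0$.

Round each other item up to the largest size in its group. The rounded items of a group can take the places of the items of the preceding group. So the rounded instance still has a fractional packing of size at most $F'$ that respects the budgets $b_c'$. It has at most $G$ types of item in each colour.

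\paragraph{Rounding the linear program.} Regard patterns now as multisets of types. Each has at most $\eps^{-2}$ members, so there are polynomially many. Minimise the total weight, subject to covering the required number of items of each type and to the budgets $b_c'$ for $c\ne0$. There are at most $(G+1)m'$ constraints, so a basic optimal solution $x$ has at most this many positive variables. Open $\lfloor x_B\rfloor$ bins for each pattern $B$, and fill their places with items for as long as items remain. The number of items left over is at most
\[
(G+1)m'\eps^{-2}\le2\eps F'+2\eps^{-5}.
\]

For each colour $c$, including $0$, let $f_c$ be the sum of $x_B-\lfloor x_B\rfloor$ over the patterns containing $c$. The restrictions of these patterns to colour $c$ give a fractional packing of its leftover items, of size at most $f_c$. The covering program for these items alone has at most $G$ constraints. Rounding up a basic optimal solution therefore packs them into at most $f_c+G$ new bins, and we discard any that stay empty.

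In this step a colour $c\ne0$ spans at most $b_c'+G$ bins. The number of new bins is at most the number of leftover items, so the step uses at most $(1+2\eps)F'+2\eps^{-5}$ bins in total.

\paragraph{Packing the last bags.} Restore the true items and sizes. Treat the contents of each bag that was set aside as one item, of size at most $\eps$, and add these by FF. Each span grows by at most $1$. If a new bin is opened, then all bins but one are filled to more than $1-\eps$, and $P(I)\le F/(1-\eps)+1$. Otherwise the number of bins is unchanged. Adding the costs above proves the theorem.
\end{proof}

\begin{corollary}\label{cor:round}
Fix $\beta\ge1$, $a\ge0$ and $\eps>0$. Let $F_\beta(I)$ be the least size of a fractional packing with spans at most $\beta\,\opt(I_c)+a$. In polynomial time one can find a packing with
\[
P(I)\le(1+\eps)F_\beta(I)+O(1),\qquad P_c(I)\le(1+\eps)\beta\,\opt(I_c)+O(1).
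\]
Consequently, if every instance has an $(\alpha,\beta)$-approximate packing, fractional or integral, then there is a polynomial-time $(\alpha+\eps,\beta+\eps)$-approximation algorithm.
\end{corollary}
\begin{proof}
The scheme of~\cite{VL} computes in polynomial time a number $U_c$ with $\opt(I_c)\le U_c\le(1+\eps)\opt(I_c)+O(1)$. Apply Theorem~\ref{thm:aptas} with $b_c=\beta U_c+a$, and rescale $\eps$.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item \textbf{The offline constant.} For bin stretch $1+\eps$, the best colour stretch times $\eps$ is asymptotically between $1/(4q)=0.4045\ldots$ and $1/2$. Is the lower value correct?
\item \textbf{The online ratio.} For sizes bounded below by a constant, the best common value of the two ratios lies between $63/38$ and $1.685$. What is it?
\item \textbf{Running time.} The exponent in the running time of Theorem~\ref{thm:aptas} depends on $\eps$. Is there a scheme that is also polynomial in $1/\eps$?
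\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{Azar} Y. Azar, Y. Emek, R. van Stee and D. Vainstein. The price of clustering in bin-packing with applications to bin-packing with delays. \emph{SPAA}, 2019.
\bibitem{BC} B. S. Baker and E. G. Coffman, Jr. A tight asymptotic bound for next-fit-decreasing bin-packing. \emph{SIAM J. Algebraic Discrete Methods} 2, 1981.
\bibitem{BUB} J. Balogh, J. B\'ek\'esi, G. D\'osa, L. Epstein and A. Levin. A new and improved algorithm for online bin packing. \emph{ESA}, 2018.
\bibitem{BLB} J. Balogh, J. B\'ek\'esi, G. D\'osa, L. Epstein and A. Levin. A new lower bound for classic online bin packing. arXiv:1807.05554, 2018.
\bibitem{BBG} J. Balogh, J. B\'ek\'esi and G. Galambos. New lower bounds for certain classes of bin packing algorithms. \emph{Theoret. Comput. Sci.} 440--441, 2012.
\bibitem{BCM} D. Bergman, C. Cardonha and S. Mehrani. Binary decision diagrams for bin packing with minimum color fragmentation. arXiv:1812.00059, 2018.
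\bibitem{Chung} F. Chung, R. Graham, R. Bhagwan, S. Savage and G. M. Voelker. Maximizing data locality in distributed systems. \emph{J. Comput. System Sci.} 72, 2006.
\bibitem{EpB} L. Epstein. More on batched bin packing. \emph{Oper. Res. Lett.} 44, 2016.
\bibitem{Ep} L. Epstein. On bin packing with clustering and bin packing with delays. arXiv:1908.06727, 2019.
\bibitem{VL} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica} 1, 1981.
\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{FOCS}, 1982.
\bibitem{LL} C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. \emph{J. ACM} 32, 1985.
\bibitem{Martin} K. Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367, 2026.
\bibitem{RBLL} P. Ramanan, D. J. Brown, C. C. Lee and D. T. Lee. On-line bin packing in linear time. \emph{J. Algorithms} 10, 1989.
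\bibitem{TX} A. Twigg and E. C. Xavier. Locality-preserving allocations problems and coloured bin packing. arXiv:1508.03992, 2015.
\bibitem{Vliet} A. van Vliet. An improved lower bound for on-line bin packing algorithms. \emph{Inform. Process. Lett.} 43, 1992.
\bibitem{Yao} A. C.-C. Yao. New algorithms for bin packing. \emph{J. ACM} 27, 1980.
\end{thebibliography}

\end{document}
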